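# Sharp bounds for the noise constant of the coupled complex boundary method on general domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant $C_0(\Omega)$ that converts the boundary noise level into the stopping threshold of second order asymptotical regularization, in the coupled complex boundary formulation of an elliptic inverse source problem. Zhang and Gong gave an explicit bound for balls and annuli and left general domains open. We bound $C_0(\Omega)$ on every bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, by an explicit function of the volume $|\Omega|$ and the surface area $|\Gamma|$. We then construct smooth domains that show how far such a bound can be improved. Over domains with $|\Gamma|/|\Omega|\le\rho$, the supremum of $C_0(\Omega)/|\Omega|^{1/2}$ equals $\sqrt\rho$ for $\rho\le1$. It is determined to within an additive error of one for every $\rho$, and is asymptotic to $\frac{2\sqrt2}{\pi}\sqrt{\ln\rho}$ as $\rho\to\infty$. When the combined Dirichlet and Neumann noise is bounded in modulus, we find the corresponding supremum exactly for every $\rho$. We also obtain a sharp exponential integrability inequality for the complex Robin problem.

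*Keywords:* Inverse source problems; Coupled complex boundary method; Discrepancy principle; Sharp constants; Homogenization.

## 1. Introduction

In this paper we ask how strongly the shape of a domain can amplify measurement noise in the regularization method of Zhang & Gong (2020). Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $\Omega_0\subset\Omega$. The inverse problem is to recover a real source $p$ from the data $g_1,g_2$ in

$$-\triangle u+u=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad u=g_1,\quad \partial_{\mathbf n}u=g_2\ \text{ on }\Gamma. \tag{1.1}$$

We assume that an exact source $p^\dagger\in L^2(\Omega_0)$ exists and that the measurements satisfy

$$\|g_1^\delta-g_1\|_{\infty,\Gamma}\le\delta,\qquad \|g_2^\delta-g_2\|_{\infty,\Gamma}\le\delta. \tag{1.2}$$

The coupled complex boundary method (CCBM) of Cheng *et al.* (2014) replaces the two boundary conditions by $\partial_{\mathbf n}u+iu=g_2^\delta+ig_1^\delta$. The imaginary part $u_{im}(p)$ of the resulting solution serves as the residual. Second order asymptotical regularization (SOAR) follows the flow

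$$\ddot p+\eta(t)\dot p+\nabla V(p)=0,\qquad V(p)=\tfrac12\|u_{im}(p)\|_{0,\Omega}^2. \tag{1.3}$$

Both stopping rules of Zhang & Gong (2020) use a threshold $\tau C_0\delta$, where $C_0$ must satisfy $\|u_{im}(p^\dagger)\|_{0,\Omega}\le C_0\delta$.

The residual of the exact source is the imaginary part of the solution $v=v(g)$ of

$$-\triangle v+v=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}v+iv=g\ \text{ on }\Gamma, \tag{1.4}$$

with $g=(g_2^\delta-g_2)+i(g_1^\delta-g_1)$. The least admissible constant, and its counterpart for noise bounded in modulus, are therefore

$$C_0(\Omega)=\sup_{|g_{re}|,\,|g_{im}|\le1}\|v_{im}(g)\|_{0,\Omega},\qquad C_1(\Omega)=\sup_{|g|\le1}\|v_{im}(g)\|_{0,\Omega}.$$

Write $\rho(\Omega)=|\Gamma|/|\Omega|$. If the Robin coefficient in (1.4) were $1$ instead of $i$, the maximum principle would bound both constants by $|\Omega|^{1/2}$. For the coefficient $i$, three kinds of estimates are available.

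The first uses the best constant $S$ in the trace inequality $S\|u\|_{L^1(\Gamma)}\le\|u\|_{W^{1,1}(\Omega)}$. In this way Zhang & Gong (2020, Section 4) obtain the value $\max(d,R)\sqrt{2\pi}$ for balls and annuli of radius $R$. They state that lower bounds for $S$, and hence a value of $C_0$, are open for general smooth domains. Their argument gives $C_0\le2|\Omega|^{1/2}/S$. Since $S\le1/\rho(\Omega)$, this bound is never smaller than $2\rho(\Omega)|\Omega|^{1/2}$. Gong *et al.* (2020) later avoided embedding constants by passing to a relaxed formulation of the inverse problem.

The second is the complex energy identity. It gives $C_0\le|\Gamma|^{1/2}$; see Lemma 2.1.

The third comes from the $L^q$ theory of symmetric sub-Markovian semigroups (Liskevich & Perelmuter, 1995). Applied to the Dirichlet-to-Neumann map, it bounds $g\mapsto v|_\Gamma$ in $L^q(\Gamma)$ by $O(\sqrt q)$. Optimizing over $q$ leads to an upper bound of order $(|\Omega|\ln\rho)^{1/2}$ for large $\rho$, although we have not seen this consequence recorded. The sector in that theory is optimal for the Ornstein–Uhlenbeck operator; see Carbonaro & Dragičević (2017). These results give neither the best constant for bounded data nor a lower bound for (1.4).

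To state our result, define the increasing function

$$F(t)=\big((2t-3)e^{2t}+4e^t-1\big)^{1/2},\qquad t\ge0.$$

Let $t_*\approx1.198$ be the positive root of $2t+2e^{-t}=3$, and put $\rho_*=F(t_*)=(2e^{t_*}-1)^{1/2}\approx2.37$. Set

$$\Psi(\rho)=\begin{cases}\rho/2,&0<\rho\le1,\\[2pt] \rho^2/(1+\rho^2),&1\le\rho\le\rho_*,\\[2pt] \frac14+\frac12F^{-1}(\rho),&\rho\ge\rho_*.\end{cases}$$

The function $\Psi$ is continuous and increasing, and

$$\Psi(\rho)=\tfrac12\ln\rho-\tfrac14\ln(2\ln\rho)+\tfrac14+o(1)\qquad(\rho\to\infty). \tag{1.5}$$

For $k=0,1$, let $M_k(\rho)$ be the supremum of $C_k(\Omega)/|\Omega|^{1/2}$ over all bounded, connected, smooth domains $\Omega\subset\mathbb R^d$ with $\rho(\Omega)\le\rho$.

**Theorem 1.1.** *Let $d\ge2$.*

*(i) On every bounded Lipschitz domain, with $\rho=\rho(\Omega)$, we have $C_1(\Omega)^2\le|\Omega|\Psi(\rho)$ and*

$$C_0(\Omega)\le\widehat C_0(\Omega):=|\Omega|^{1/2}\min\Big\{\sqrt{2\Psi(\rho)},\ \tfrac4\pi\sqrt{\Psi(\rho)}+1\Big\}.$$

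*(ii) For every $\rho>0$,*

$$M_1(\rho)=\sqrt{\Psi(\rho)},\qquad \Big|M_0(\rho)-\tfrac4\pi\sqrt{\Psi(\rho)}\Big|\le1.$$

*Moreover, $M_0(\rho)=\sqrt\rho$ for $\rho\le1$.*

*(iii) For every bounded Lipschitz domain $D$, as $\Lambda\to\infty$,*

$$\sup\big\{C_0(\Omega):\ \Omega\subset D\text{ a smooth domain},\ |\Gamma|\le\Lambda\big\}=\Big(\frac{2\sqrt2}{\pi}+o(1)\Big)\sqrt{|D|\ln\Lambda}.$$

In particular, no bound for $C_0$ in terms of volume and diameter alone exists, but the loss is only the square root of a logarithm of the surface area.

The upper bounds use nonlinear test functions, as in the theory of $L^q$-dissipativity (Cialdea & Maz'ya, 2005). We replace power functions by a function adapted to the extremal problem, in the spirit of Burkholder (1984). Its form was suggested by the duality between networks under tension and monotone fields (cf. Milton, 2017). For the lower bounds we construct finite chains and realize them as classical rooms and passages inside small holes. The scaling of the holes is the one used by Girouard *et al.* (2021) for the Steklov problem.

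Section 2 collects properties of (1.4) and its adjoint. Upper and lower bounds are proved in Sections 3 and 4. Section 5 returns to the discrepancy principle, and Section 6 concludes. Two approximation arguments are placed in the appendices.

## 2. Properties of the noise and adjoint problems

We write $\|\cdot\|_{m,G}$ for the norm of $H^m(G)$, and $\mathbf H^1$ for the complex space. We identify $\mathbb C$ with $\mathbb R^2$ through $\langle z,y\rangle=\operatorname{Re}(z\bar y)$. Consider the symmetric bilinear form

$$a(u,\psi)=\int_\Omega(\nabla u\cdot\nabla\psi+u\psi)\,dx+i\int_\Gamma u\psi\,ds.$$

For complex $g\in L^2(\Gamma)$ and $f\in L^2(\Omega)$, the Lax–Milgram lemma provides unique $v=v(g)$ and $w=w(f)$ in $\mathbf H^1(\Omega)$ such that

$$a(v,\psi)=\int_\Gamma g\psi\,ds,\qquad a(w,\psi)=\int_\Omega f\psi\,dx\qquad\forall\psi\in\mathbf H^1(\Omega).$$

By symmetry,

$$\int_\Omega fv\,dx=\int_\Gamma gw\,ds. \tag{2.1}$$

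**Lemma 2.1.** *We have*

$$\|v\|_{1,\Omega}^2\le\tfrac12\|g\|_{0,\Gamma}^2,\qquad \|v\|_{0,\Gamma}\le\|g\|_{0,\Gamma},\qquad \|w\|_{1,\Omega}\le\|f\|_{0,\Omega}.$$

*With suprema taken over real $f$ satisfying $\|f\|_{0,\Omega}\le1$,*

$$C_0(\Omega)=\sup_f\int_\Gamma\big(|w_{re}|+|w_{im}|\big)\,ds,\qquad C_1(\Omega)=\sup_f\int_\Gamma|w|\,ds. \tag{2.2}$$

*Proof.* Taking the modulus of $a(v,\bar v)$ gives $\|v\|_{1,\Omega}^4+\|v\|_{0,\Gamma}^4\le\|g\|_{0,\Gamma}^2\|v\|_{0,\Gamma}^2$, which implies both bounds on $v$. The real part of $a(w,\bar w)$ gives the bound on $w$. For real $f$, the imaginary part of (2.1) reads

$$\int_\Omega fv_{im}\,dx=\int_\Gamma(g_{re}w_{im}+g_{im}w_{re})\,ds.$$

Maximizing over $f$ and $g$ proves (2.2). ∎

A map $X:\mathbb C\to\mathbb C$ is *monotone* if $\langle X(z)-X(y),z-y\rangle\ge0$ for all $z,y$.

**Lemma 2.2.** *Let $X$ be monotone. Suppose that it is either globally Lipschitz, or bounded, odd and continuous away from $0$. Then $w=w(f)$ satisfies*

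$$\int_\Omega\langle w,X(w)\rangle\,dx+\int_\Gamma\langle iw,X(w)\rangle\,ds\le\int_\Omega\langle f,X(w)\rangle\,dx.$$

*Proof.* Convolve $X$ with radial mollifiers. Each resulting map $X_n$ is smooth and monotone and has a bounded derivative. Moreover, $|X_n(z)|\le C(1+|z|)$ and $X_n\to X$ everywhere. In the second case, convergence at $0$ follows from oddness.

Choose $\psi=\overline{X_n(w)}$ and take real parts. The gradient term has the non-negative integrand $\sum_l\langle\partial_lw,DX_n(w)\partial_lw\rangle$. Discard it and apply dominated convergence. ∎

The next lemma, proved in Appendix A, allows us to use domains with corners in the examples.

**Lemma 2.3.** *For every bounded Lipschitz domain $\Omega$ there are smooth domains $\Omega_n\subset\Omega$ with $|\Omega_n|\to|\Omega|$, $|\Gamma_n|\to|\Gamma|$ and $\liminf C_k(\Omega_n)\ge C_k(\Omega)$ for $k=0,1$.*

## 3. Upper bounds on arbitrary domains

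### 3.1 Case I: the noise is bounded in modulus

For $\alpha\in[0,1]$ and $t\ge0$, put $B(t)=1-e^{-t}$ and define $A_\alpha\geq0$ and $F_\alpha$ by

$$A_\alpha(t)^2=\alpha^2+2\int_0^tB(s)^2\,ds=\alpha^2+2t-3+4e^{-t}-e^{-2t},\qquad F_\alpha(t)=e^tA_\alpha(t).$$

Thus $F_0=F$. Our test field is

$$X_\alpha(z)=\begin{cases}(\alpha+i)z,&|z|\le1,\\[2pt] \big(A_\alpha(t)+i(1+B(t))\big)\,z/|z|,&|z|=e^t\ge1.\end{cases}$$

Direct calculation gives the following values.

| | $\langle z,X_\alpha\rangle$ | $\langle iz,X_\alpha\rangle$ | $\lvert X_\alpha\rvert^2$ |
|---|---|---|---|
| $\lvert z\rvert\le1$ | $\alpha\lvert z\rvert^2$ | $\lvert z\rvert^2$ | $(1+\alpha^2)\lvert z\rvert^2$ |
| $\lvert z\rvert=e^t\ge1$ | $F_\alpha(t)$ | $2\lvert z\rvert-1$ | $1+\alpha^2+2t$ |

**Lemma 3.1.** *The field $X_\alpha$ is Lipschitz and monotone. The function $F_\alpha$ is convex and satisfies $F_\alpha'\ge F_\alpha$.*

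*Proof.* Write $A=A_\alpha$. The derivative $A'=B^2/A$ is bounded, because $A\ge ct^{3/2}$ and $B\le t$ near $t=0$. The function $e^{-t}A$ is also bounded, and $X_\alpha$ is continuous across the unit circle. Hence $X_\alpha$ is Lipschitz.

Inside the circle, $\langle DX_\alpha\xi,\xi\rangle=\alpha|\xi|^2$. Outside, let $\xi_1,\xi_2$ be the radial and angular components of $\xi$. Since $B'=1-B$,

$$|z|\,\langle DX_\alpha(z)\xi,\xi\rangle=A'\xi_1^2+(B'-1-B)\xi_1\xi_2+A\xi_2^2=\frac{(B\xi_1-A\xi_2)^2}{A}\ge0.$$

This proves monotonicity.

The function $Y=F_\alpha^2$ satisfies $Y'''=(8\alpha^2+16t)e^{2t}+4e^t>0$. The expression $2YY''-(Y')^2$ equals $4\alpha^4$ at $0$ and has derivative $2YY'''\ge0$. It equals $4F_\alpha^3F_\alpha''$ for $t>0$, so $F_\alpha$ is convex. Finally, $F_\alpha'-F_\alpha=e^tA'\ge0$. ∎

**Lemma 3.2.** *For every $\rho>0$ there are $\alpha\in[0,1]$ and $\kappa>0$ such that*

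$$\langle z,X_\alpha(z)\rangle\ge\rho+\kappa\big(|X_\alpha(z)|^2-4\Psi(\rho)\big)\qquad\forall z\in\mathbb C. \tag{3.1}$$

*Proof.* For $1\le\rho\le\rho_*$, choose

$$L=\ln\frac{1+\rho^2}{2}\in[0,t_*],\qquad \alpha^2=3-2L-2e^{-L}\in[0,1].$$

For $\rho>\rho_*$, choose $L=F^{-1}(\rho)$ and $\alpha=0$. In both cases,

$$F_\alpha(L)=\rho,\qquad 1+\alpha^2+2L=4\Psi(\rho).$$

Set $\kappa=F_\alpha'(L)/2$, so that $\kappa\ge\rho/2$. For $|z|\ge1$, inequality (3.1) says that $F_\alpha$ lies above its tangent at $L$. For $|z|\le1$, both sides are affine in $|z|^2$, so only $z=0$ remains to be checked. There (3.1) follows from $\kappa\ge\rho/2$ and $\Psi(\rho)\ge1/2$.

For $\rho=1$ we have obtained $\langle z,X_1\rangle\ge\frac12|X_1|^2$. This is also (3.1) for $\rho<1$, with $\alpha=1$ and $\kappa=1/2$. ∎

We can now prove the main estimate. Define $\Phi(y)=0$ for $0\le y\le\frac12$ and $\Phi(y)=F(2y^2-\frac12)$ for $y\ge\frac12$. By Lemma 3.1 and $F'(0)=0$, this function is convex, non-decreasing and $C^1$. It satisfies $\Phi(y)\sim2y\,e^{2y^2-1/2}$ as $y\to\infty$.

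**Theorem 3.3.** *Let $\Omega$ be a bounded Lipschitz domain and $|g|\le1$ on $\Gamma$. Then the solution of (1.4) satisfies*

$$\|v\|_{0,\Omega}^2\le|\Omega|\,\Psi(\rho(\Omega)) \tag{3.2}$$

*and*

$$\int_\Omega\Phi(|v|)\,dx\le|\Gamma|. \tag{3.3}$$

*Proof.* We have $\langle iz,X_\alpha(z)\rangle\ge2|z|-1$ for all $z$. Hence (2.1) and Lemma 2.2 give, for every complex $f\in L^2(\Omega)$,

$$2\Big|\int_\Omega fv\,dx\Big|\le2\int_\Gamma|w|\,ds\le|\Gamma|+\int_\Omega\Big(|f|\,|X_\alpha(w)|-\langle w,X_\alpha(w)\rangle\Big)dx. \tag{3.4}$$

Apply (3.1) with $\rho=\rho(\Omega)$, and use $|f||X|-\kappa|X|^2\le|f|^2/(4\kappa)$. The right side of (3.4) is then at most

$$4\kappa|\Omega|\Psi(\rho)+\frac{\|f\|_{0,\Omega}^2}{4\kappa}.$$

The choice $f=4\kappa\bar v$ gives (3.2).

For (3.3), take $\alpha=0$, so that $\langle z,X_0(z)\rangle=\Phi(|X_0(z)|/2)$. Put $y=\min(|v|,n)$ and $f=\frac12\Phi'(y)\bar v/|v|$, with $f=0$ where $v=0$. By convexity, the last integrand in (3.4) is at most $y\Phi'(y)-\Phi(y)$. The left side is at least $\int_\Omega y\Phi'(y)\,dx$. Thus $\int_\Omega\Phi(y)\,dx\le|\Gamma|$, and we let $n\to\infty$. ∎

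### 3.2 Case II: the Dirichlet and Neumann errors are bounded separately

The mean of $|\cos\phi|+|\sin\phi|$ over a period is $4/\pi$. The following proposition shows that this factor relates the two noise models on each individual domain, up to a bounded error.

**Proposition 3.4.** *On every bounded Lipschitz domain,*

$$C_1(\Omega)\le C_0(\Omega)\le\sqrt2\,C_1(\Omega),\qquad \Big|C_0(\Omega)-\frac4\pi C_1(\Omega)\Big|\le|\Omega|^{1/2}.$$

*Proof.* The first assertion follows from (2.2). For the second, let $\sigma$ be the $\pi/2$-periodic function with

$$\sigma(\phi)=1+\sin\phi-\cos\phi-4\phi/\pi,\qquad 0\le\phi\le\pi/2.$$

It is $C^1$, with $\sigma'=|\cos\phi|+|\sin\phi|-4/\pi$. Away from multiples of $\pi/2$, it satisfies $|\sigma+\sigma''|\le1$.

Define $\Theta_\pm(Re^{i\phi})=R(1\pm\sigma(\phi))$. These functions are $C^1$ away from $0$. Off the axes, their Hessians have the eigenvalues $0$ and $(1\pm(\sigma+\sigma''))/R\ge0$. They are therefore convex on each line that avoids $0$, and by continuity on $\mathbb C$. Since they are even and vanish at $0$, they are non-negative.

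The field $X=\nabla\Theta_\pm$, with $X(0)=0$, satisfies the assumptions of Lemma 2.2. Moreover,

$$\langle z,X\rangle=\Theta_\pm(z)\ge0,\qquad \langle iz,X\rangle=\pm\Big(|z_{re}|+|z_{im}|-\frac4\pi|z|\Big).$$

Convexity and homogeneity imply $\langle X(z),y\rangle\le\Theta_\pm(y)$. Taking $y=1$ and $y=-1$ gives $|\operatorname{Re}X|\le1$. For real $f$, Lemma 2.2 with both signs now yields

$$\Big|\int_\Gamma\Big(|w_{re}|+|w_{im}|-\frac4\pi|w|\Big)ds\Big|\le\int_\Omega|f|\,dx\le|\Omega|^{1/2}\|f\|_{0,\Omega}.$$

The claim follows from (2.2). ∎

Theorem 3.3 and Proposition 3.4 prove Theorem 1.1(i).

## 4. Lower bounds and nearly extremal domains

### 4.1 Finite chains

A *chain* consists of an integer $N\ge0$, masses $\mu_0,\dots,\mu_N>0$ and conductances $c_1,\dots,c_N>0$. Node $N$ represents the bulk of the domain. The other nodes represent rooms that have surface area but negligible volume.

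The *adjoint state* of the chain is the vector $(w_0,\dots,w_N)$ satisfying

$$w_Ny_N+\sum_{j=1}^Nc_j(w_j-w_{j-1})(y_j-y_{j-1})+i\sum_{j=0}^N\mu_jw_jy_j=y_N\qquad\forall y\in\mathbb C^{N+1}. \tag{4.1}$$

This system is uniquely solvable, as one sees by taking $y=\bar w$ in the homogeneous system. Define the total mass and the two gains by

$$m=\sum_j\mu_j,\qquad G_1=\sum_j\mu_j|w_j|,\qquad G_0=\sum_j\mu_j\big(|\operatorname{Re}w_j|+|\operatorname{Im}w_j|\big).$$

For $N=0$ we have $w_0=1/(1+im)$, and hence

$$G_1=\frac{m}{\sqrt{1+m^2}},\qquad G_0=\frac{m(1+m)}{1+m^2}. \tag{4.2}$$

A single node thus has bounded gain. Larger gains arise when the adjoint state winds along a spiral, since noise with the opposite phase then adds up over all nodes.

**Lemma 4.1.** *Let $\rho>\rho_*$ and $L=F^{-1}(\rho)$. There is a sequence of chains with*

$$m\to\rho,\qquad G_1\to\sqrt{\Psi(\rho)},\qquad \limsup|w_N|\le\frac1{2L-2}.$$

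*Proof.* Abbreviate $A=A_0(L)$ and $B=B(L)$, and put $J=A^2+B^2=2(L-B)$. Since $L>t_*$, we have $J>1$.

Let $h=L/N$, $z_0=1$ and $P_0=0$. For $0\le j<N$ define

$$P_{j+1}=P_j+ih\frac{z_j}{|z_j|},\qquad z_{j+1}=z_j+s_{j+1}P_{j+1},$$

where $s_{j+1}>0$ is chosen so that $|z_{j+1}|=e^{(j+1)h}$. This choice is possible whenever $P_{j+1}\ne0$. That condition holds by induction, because

$$\operatorname{Im}(\bar z_jP_{j+1})=\operatorname{Im}(\bar z_jP_j)+he^{jh},\qquad \operatorname{Im}(\bar z_{j+1}P_{j+1})=\operatorname{Im}(\bar z_jP_{j+1}).$$

Write $P_j\bar z_j/|z_j|=a_j+ib_j$. These identities and the recursion give

$$b_j=\frac{h}{e^h-1}\big(1-e^{-jh}\big),\qquad |P_{j+1}|^2=|P_j|^2+2hb_j+h^2.$$

As $N\to\infty$, it follows that $b_N\to B$ and $|P_N|^2\to2\int_0^L(1-e^{-t})\,dt=J$. Since $|z_N|>|z_{N-1}|$, we have $a_N>0$. Therefore $a_N\to A$.

Now put

$$n_1=\frac A{J-1},\qquad n_2=\frac{J+B}{J-1},\qquad \nu=n_1e^{-L},\qquad Z=P_N+(n_1+in_2)\frac{z_N}{|z_N|}.$$

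Define the chain by

$$c_j=\frac1{\nu s_j},\qquad \mu_j=\frac{he^{-jh}}{\nu}\quad(j<N),\qquad \mu_N=\frac{n_2}{n_1}.$$

Its adjoint state is $w_j=\nu z_j/Z$. Indeed, (4.1) follows from

$$c_j(w_j-w_{j-1})=\frac{P_j}{Z},\qquad i\mu_jw_j=\frac{P_{j+1}-P_j}{Z}\ \ (j<N),\qquad (1+i\mu_N)w_N=1-\frac{P_N}{Z}.$$

It remains to compute the limits. Using $A^2+(1+B)^2=2L+1$ and $L-B=J/2$, we find

$$|Z|\to|A+n_1+i(B+n_2)|=\frac{J\sqrt{2L+1}}{J-1},\qquad L+n_2=\frac{J(L+\frac12)}{J-1}.$$

Thus $G_1=(L+n_2)/|Z|\to\frac12\sqrt{2L+1}=\sqrt{\Psi(\rho)}$. Since $e^L(1-B)=1$,

$$m\to\frac{Be^L+n_2}{n_1}=\frac{e^L\big(B(J-1)+(1-B)(J+B)\big)}{A}=\frac{e^L(J-B^2)}{A}=e^LA=\rho.$$

Finally, $|w_N|=n_1/|Z|\to A/(J\sqrt{2L+1})\le1/J\le1/(2L-2)$. ∎

### 4.2 From chains to smooth domains

Every chain can be built into a given domain. The construction is given in Appendix B.

**Proposition 4.2.** *Fix a chain, a bounded Lipschitz domain $D$ and a non-empty open set $U\subset D$. Put $\bar\rho=(|\partial D|+m|U|)/|D|$. There are smooth domains $\Omega_l\subset D$ with $|\Omega_l|\to|D|$ and $\rho(\Omega_l)\to\bar\rho$ such that, for $k=0,1$ and every real $\zeta\in C_c^\infty(U)$,*

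$$\|\zeta\|_{0,U}\liminf_{l\to\infty}C_k(\Omega_l)\ge G_k\int_U\zeta\,dx-|w_N|\sqrt{2|D|\Psi(\bar\rho)}\;\|\triangle\zeta\|_{0,U}. \tag{4.3}$$

*Proof of Theorem 1.1(ii).* Fix a chain, a number $\gamma\in(0,1]$ and a non-zero real $\zeta_0\in C_c^\infty((0,\gamma)^d)$. Apply Proposition 4.2 with

$$D=(0,n)^d,\qquad U=(0,\gamma n)^d,\qquad \zeta=\zeta_0(\cdot/n).$$

Then $\bar\rho=m\gamma^d+2d/n$. After division by $|D|^{1/2}\|\zeta\|_{0,U}$, the right side of (4.3) becomes $G_k\int\zeta_0\,dx/\|\zeta_0\|_{L^2}-O(n^{-2})$. Let $n\to\infty$, and then let $\zeta_0\to1$ in $L^2((0,\gamma)^d)$. We obtain

$$M_k(\rho)\ge\gamma^{d/2}G_k\qquad\text{whenever }m\gamma^d<\rho.$$

We use this in the three ranges of $\rho$.

- For $\rho\le1$, take $N=0$ and $m=1$, and let $\gamma^d\uparrow\rho$. By (4.2), $M_1(\rho)\ge\sqrt{\rho/2}$ and $M_0(\rho)\ge\sqrt\rho$.
- For $1<\rho\le\rho_*$, take $N=0$ and $\gamma=1$, and let $m\uparrow\rho$. By (4.2), $M_1(\rho)\ge\sqrt{\Psi(\rho)}$.
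- For $\rho>\rho_*$, take $\gamma=1$ and the chains of Lemma 4.1 for some $\rho'\in(\rho_*,\rho)$. Letting $\rho'\uparrow\rho$ gives $M_1(\rho)\ge\sqrt{\Psi(\rho)}$.

Part (i) gives the reverse inequalities. The two-sided estimate for $M_0$ then follows from Proposition 3.4. ∎

*Proof of Theorem 1.1(iii).* By (1.5), $\Psi(\rho)\le\frac12\ln(1+\rho)+C$ with an absolute constant $C$. The function $x\mapsto x\ln(1+\Lambda/x)$ is increasing. Hence every admissible $\Omega$ satisfies

$$C_1(\Omega)^2\le\tfrac12|D|\ln(1+\Lambda/|D|)+C|D|.$$

Conversely, let $\Lambda$ be large, $\rho=\Lambda/(2|D|)$ and $L=F^{-1}(\rho)$. Lemma 4.1 provides a chain with $m\le3\rho/2$, $G_1\ge\sqrt{\Psi(\rho)}-1$ and $|w_N|\le1/L$. Apply Proposition 4.2 with $U=D$. The resulting domains eventually have surface area less than $\Lambda$.

For fixed $\zeta$, the last term of (4.3) tends to zero as $\Lambda\to\infty$. The supremum of $\int_D\zeta\,dx/\|\zeta\|_{0,D}$ is $|D|^{1/2}$. Consequently, the supremum of $C_1(\Omega)$ over admissible domains is asymptotic to $(\frac12|D|\ln\Lambda)^{1/2}$. Proposition 3.4 completes the proof. ∎

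**Remark 4.3.** Inequality (3.3) is sharp as well. The function $s\mapsto\Phi(\sqrt s)$ is convex, and $\Phi(\sqrt{\Psi(\rho)})=\rho$ for $\rho\ge\rho_*$. Jensen's inequality and Theorem 1.1(ii) show that $|\Gamma|$ cannot be replaced by $c|\Gamma|$ with $c<1$. Together with (1.5), they also show that $|\Gamma|^{-1}\int_\Omega(e^{\beta|v|^2}-1)\,dx$ has no bound independent of $\Omega$ and $|g|\le1$ when $\beta>2$.

## 5. Application to the discrepancy principle

The next statement explains in which sense $C_0$ is the critical threshold for SOAR. Its proof uses the standard Lyapunov function of Su *et al.* (2016).

**Proposition 5.1.** *Consider (1.3) in $L^2(\Omega_0)$ with $\eta(t)=r/t$, $r\ge3$, $p(1)=p_0$ and $\dot p(1)=0$. Let $T^*$ be the first time $t\ge1$ at which $\|u_{im}(p(t))\|_{0,\Omega}\le\theta\delta$.*

*(i) If $\theta\ge\tau C_0(\Omega)$ with $\tau>1$, then for all $\delta>0$ and all data satisfying (1.2), $T^*$ is finite and*

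$$\|p(T^*)-p^\dagger\|_{0,\Omega_0}\le\Big(2+\frac r{\tau-1}\Big)\|p_0-p^\dagger\|_{0,\Omega_0}.$$

*(ii) If $\theta<C_0(\Omega)$, no estimate of this form holds for all $p_0$ and all such data, whatever the constant.*

*Proof.* Write $u_{im}(p)=K(p-p^\dagger)+\xi$. Here $\|\xi\|\le C_0\delta$, and $\|K\|\le1$ by Lemma 2.1. Split $p-p^\dagger=x+y$, where $x$ solves the noise-free equation starting at $x_0=p_0-p^\dagger$, and $y$ has zero initial data.

The derivative of $t^2\|Kx\|^2+\|(r-1)x+t\dot x\|^2$ is $2(2-r)t\|Kx\|^2\le0$. Thus $t\|Kx\|$ and $\|(r-1)x+t\dot x\|$ are at most $r\|x_0\|$. Integrating $(t^{r-1}x)'$ gives $\|x\|\le2\|x_0\|$. Energy decay gives $\|\dot y\|^2+\|Ky+\xi\|^2\le\|\xi\|^2$, so $\|y\|\le(t-1)C_0\delta$.

Before stopping we have $\theta\delta<r\|x_0\|/t+C_0\delta$, and hence $tC_0\delta<r\|x_0\|/(\tau-1)$. This proves (i).

For (ii), choose noise with $\|\xi\|>\theta\delta$ and take $p_0=p^\dagger$. The flow either never stops or stops at a point other than $p^\dagger$. ∎

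The explicit choice $\theta=\tau\widehat C_0(\Omega)$ therefore works on every bounded Lipschitz domain. Theorem 1.1(ii) limits any improvement based on volume and surface area. Note that Proposition 5.1(ii) concerns an estimate that is uniform in the initial guess. It does not exclude convergence as $\delta\to0$ with a smaller threshold for a fixed problem.

**Example 1.** The table compares bounds for $C_0(\Omega)/|\Omega|^{1/2}$, with values rounded. No bound depending only on $\rho$ can lie below the last row.

| $\rho$ | $1$ | $2$ | $10$ | $10^2$ | $10^4$ |
|---|---|---|---|---|---|
| Trace argument, at best $2\rho$ | 2 | 4 | 20 | 200 | 20000 |
| Energy identity, $\sqrt\rho$ | 1 | 1.41 | 3.16 | 10 | 100 |
| Theorem 1.1(i) | 1 | 1.26 | 1.60 | 2.08 | 2.90 |
| $M_1(\rho)$ | 0.71 | 0.89 | 1.13 | 1.47 | 2.05 |

**Example 2.** For the unit disc, Zhang & Gong (2020) use the value $2\sqrt{2\pi}\approx5.01$. Theorem 1.1 gives $C_0\le\sqrt{8\pi/5}<2.25$. Let $\beta=I_1(1)/I_0(1)$, where $I_0,I_1$ are the modified Bessel functions. The constant noise $g=-1+i$ produces $v=gI_0(|x|)/((\beta+i)I_0(1))$. Hence

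$$C_0\ge\frac{1+\beta}{1+\beta^2}\sqrt{\pi(1-\beta^2)}>1.91.$$

The general bound is thus within $18\%$ of the true constant on this domain.

## 6. Conclusions

The noise constant of the CCBM admits an explicit bound that uses only the volume and the surface area of the domain, so the discrepancy principle for SOAR needs no trace constant. For noise bounded in modulus, the bound is optimal at every surface-to-volume ratio. For separately bounded Dirichlet and Neumann errors, it is optimal for $\rho\le1$ and asymptotically optimal as $\rho\to\infty$.

We have not determined the exact value of $M_0(\rho)$ for $\rho>1$. Our nearly extremal domains contain many holes, and better bounds may hold in restricted classes such as convex domains.

## References

Burkholder, D. L. (1984) Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, **12**, 647–702.

Carbonaro, A. & Dragičević, O. (2017) Functional calculus for generators of symmetric contraction semigroups. *Duke Math. J.*, **166**, 937–974.

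Cheng, X., Gong, R., Han, W. & Zheng, X. (2014) A novel coupled complex boundary method for solving inverse source problems. *Inverse Problems*, **30**, 055002.

Cialdea, A. & Maz'ya, V. (2005) Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. *J. Math. Pures Appl.*, **84**, 1067–1100.

Girouard, A., Henrot, A. & Lagacé, J. (2021) From Steklov to Neumann via homogenisation. *Arch. Ration. Mech. Anal.*, **239**, 981–1023.

Gong, R., Hofmann, B. & Zhang, Y. (2020) A new class of accelerated regularization methods, with application to bioluminescence tomography. *Inverse Problems*, **36**, 055013.

Liskevich, V. A. & Perelmuter, M. A. (1995) Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, **123**, 1097–1104.

Milton, G. W. (2017) The set of forces that ideal trusses, or wire webs, under tension can support. *Int. J. Solids Struct.*, **128**, 272–277.

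Su, W., Boyd, S. & Candès, E. (2016) A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, **17**, 1–43.

Verchota, G. (1984) Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains. *J. Funct. Anal.*, **59**, 572–611.

Zhang, Y. & Gong, R. (2020) Second order asymptotical regularization methods for inverse problems in partial differential equations. *J. Comput. Appl. Math.*, **375**, 112798. arXiv:1809.04971.

## Appendix A. Proof of Lemma 2.3

We use the approximation theorem of Nečas in the form of Verchota (1984, Theorem 1.12). It provides smooth domains $\Omega_n\subset\Omega$ exhausting $\Omega$. In a fixed finite system of coordinate cylinders, their boundaries are graphs of uniformly Lipschitz functions. These functions converge uniformly to those describing $\Gamma$, and their gradients converge almost everywhere.

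Consequently, the volumes converge and the surface measures converge weakly. The domains have uniformly bounded $H^1$ extension operators, and

$$\|u\|_{0,\Gamma_n}^2\le C\|u\|_{0,\Omega}\|u\|_{1,\Omega}\qquad\forall u\in\mathbf H^1(\Omega), \tag{A.1}$$

with $C$ independent of $n$.

Fix a real $f$ with $\|f\|_{0,\Omega}\le1$. Let $w^n$ be the adjoint solution on $\Omega_n$ with source $f|_{\Omega_n}$, extended to $\Omega$. By Lemma 2.1, every subsequence has a further subsequence that converges to some $w$, weakly in $\mathbf H^1(\Omega)$ and strongly in $L^2(\Omega)$. By (A.1), $\|w^n-w\|_{0,\Gamma_n}\to0$ along it.

Approximate $w$ in $\mathbf H^1(\Omega)$ by functions smooth up to the boundary, and use (A.1) again. This gives

$$\int_{\Gamma_n}b(w^n)\psi\,ds\to\int_\Gamma b(w)\psi\,ds$$

for every Lipschitz $b:\mathbb C\to\mathbb C$ and every $\psi\in C(\overline\Omega)$. With $b(z)=z$, we can pass to the limit in the weak formulation and identify $w=w(f)$. With $b(z)=|z|$ and $b(z)=|z_{re}|+|z_{im}|$, we obtain convergence of the integrals in (2.2). Taking the supremum over $f$ proves the lemma. ∎

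## Appendix B. Proof of Proposition 4.2

Constants in this appendix may depend on the chain, $D$, $U$ and $\zeta$, but not on the small parameter $\varepsilon$.

**Step 1: the domains.** Remove from $(0,1)^d$ finitely many disjoint slots of the form $[a,a']\times[\vartheta,1]\times[0,1]^{d-2}$, where $0<a<a'<1$ and $0<\vartheta<1$. The result is a Lipschitz domain whose boundary contains the faces $x_1=0$ and $x_1=1$. By varying the number and depth of the slots, we can give it any surface area greater than $2d$.

For a sufficiently large constant $\Xi$, we may therefore choose such domains $R_0,\dots,R_{N-1}$, and a box $R_N=(-1,N)\times(-b,b)^{d-1}$ with $b\ge2$, so that

$$|\partial R_j|=\Xi\mu_j,\qquad j=0,\dots,N.$$

For small $\varepsilon$, define $\lambda$, $\ell$ and $t_j$ by

$$\Xi\lambda^{d-1}=\varepsilon^d,\qquad \ell=\lambda^{1/(2d)},\qquad t_j=j-(N-j)\ell.$$

Note that $\lambda/\varepsilon\to0$. Inside $R_N$, place the *rooms* $R_j+t_je_1$ for $0\le j<N$, and the *passages* $[t_j-\ell,t_j]\times\omega_j$ for $1\le j\le N$. Here $\omega_j$ is the open cube concentric with $(0,1)^{d-1}$ whose measure is $c_j\Xi\lambda\ell$. For $j<N$, passage $j$ joins rooms $j-1$ and $j$. Passage $N$ joins room $N-1$ to the exterior of $R_N$. We call the end faces of a passage its *mouths*.

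Let $Q$ run through the cubes of the lattice $\varepsilon\mathbb Z^d$ that are contained in $U$, and let $x_Q$ be the centre of $Q$. Remove the *holes* $x_Q+\lambda\overline{R_N}$ from $D$ to obtain $D_\varepsilon$. Then add the images of all rooms and passages under the maps $x\mapsto x_Q+\lambda x$. This produces a connected Lipschitz domain $\Omega_\varepsilon\subset D$ with $|\Omega_\varepsilon|\to|D|$.

In the cell $Q$, let $\Sigma_{Q,j}$ be the boundary of room $j$, or of the hole if $j=N$, with the mouths removed. Then $|\Sigma_{Q,j}|=\varepsilon^d(\mu_j+o(1))$. The side walls of all passages have total area $O(\ell)$. Hence $|\Gamma_\varepsilon|\to|\partial D|+m|U|$. The cross-section of passage $j$, divided by its length, is exactly $c_j\varepsilon^d$.

Fix $k\in\{0,1\}$. Choose numbers $g^{(j)}$ that are admissible in the definition of $C_k$ and satisfy

$$\operatorname{Im}\sum_j\mu_jw_jg^{(j)}=G_k.$$

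Set $g=g^{(j)}$ on $\Sigma_{Q,j}$ and $g=0$ on the rest of $\Gamma_\varepsilon$. Let $v=v(g)$ on $\Omega_\varepsilon$. By Lemma 2.1, $v$ is bounded in $\mathbf H^1(\Omega_\varepsilon)$ and in $L^2(\Gamma_\varepsilon)$.

**Step 2: local averages.** Fix an open box $R'\supset\overline{R_N}$. On each shell $x_Q+\lambda(R'\setminus\overline{R_N})$, subtract the mean of $v$, apply a fixed rescaled extension operator, and add the mean back. By Poincaré's inequality, this extends $v|_{D_\varepsilon}$ to a function $\hat v$ that is bounded in $\mathbf H^1(D)$. Define

$$e_Q^2=\varepsilon^{-d}\Big(\|v\|_{1,\Omega_\varepsilon\cap Q}^2+\|v\|_{0,\Gamma_\varepsilon\cap Q}^2+\|\hat v\|_{1,Q}^2\Big).$$

The Cauchy–Schwarz inequality gives $\sum_Q\varepsilon^de_Q\le C$.

Let $y_{Q,j}$ be the mean of $v$ over room $j$ for $j<N$, and let $y_{Q,N}$ be the mean of $\hat v$ over $Q$. Suppose that $E$ is $\Sigma_{Q,j}$ or one of the mouths removed from it. We claim that

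$$\frac1{|E|}\int_Ev\,ds=y_{Q,j}+o(1)\,e_Q, \tag{B.1}$$

uniformly in $Q$.

Put $q=2+2/d$. On a bounded Lipschitz domain, $H^1$ embeds in $L^q$ of the domain and of its boundary. After rescaling by $\lambda$, the Dirichlet integral over a room is at most $\lambda^{2-d}\varepsilon^de_Q^2=\Xi\lambda e_Q^2$. The trace and Poincaré inequalities therefore bound $v-y_{Q,j}$ in $L^q$ of the rescaled boundary by $C\lambda^{1/2}e_Q$. The rescaled set $E$ has measure at least $c\lambda\ell$. By Hölder's inequality, the error in (B.1) is at most

$$C(\lambda\ell)^{-1/q}\lambda^{1/2}e_Q=C\lambda^{1/(4d+4)}e_Q.$$

For $j=N$, apply the same argument to $\hat v$ on the hole. This gives (B.1) with the mean of $\hat v$ over the hole in place of $y_{Q,N}$. By Hölder's inequality and the Sobolev–Poincaré inequality on $Q$, these two means differ by at most

$$C(\varepsilon/\lambda)^{d/q}\varepsilon\,e_Q\le C\varepsilon^{1-d/(q(d-1))}e_Q=o(1)\,e_Q.$$

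This proves the claim. Taking $E=\Sigma_{Q,j}$ also shows that $|y_{Q,j}|\le Ce_Q$.

**Step 3: the test function.** Choose $\chi\in C_c^\infty(R')$ equal to $1$ on $\overline{R_N}$, and put

$$\zeta_\varepsilon(x)=\zeta(x)+\sum_Q\chi\Big(\frac{x-x_Q}{\lambda}\Big)\big(\zeta(x_Q)-\zeta(x)\big).$$

These functions are uniformly Lipschitz, constant on each hole and zero on $\partial D$. They differ from $\zeta$ only on a set whose measure tends to zero. Hence $\zeta_\varepsilon\to\zeta$ in $H^1(D)$.

Define $\psi=w_N\zeta_\varepsilon$ on $D_\varepsilon$ and $\psi=w_j\zeta(x_Q)$ in room $j$ of $Q$. On the passages, interpolate linearly in $x_1$. Then $\psi$ belongs to $\mathbf H^1(\Omega_\varepsilon)$ and is uniformly bounded. We evaluate the terms of $a(v,\psi)$ in turn.

Since the total volume of the holes tends to zero,

$$\int_{D_\varepsilon}\nabla v\cdot\nabla\psi\,dx+\int_{\Omega_\varepsilon}v\psi\,dx=w_N\int_D\hat v\,(\zeta-\triangle\zeta)\,dx+o(1). \tag{B.2}$$

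The gradient of $\psi$ vanishes in the rooms. On passage $j$ of $Q$, integration in $x_1$ and (B.1) give

$$\int\nabla v\cdot\nabla\psi\,dx=\varepsilon^d\zeta(x_Q)\,c_j(w_j-w_{j-1})(y_{Q,j}-y_{Q,j-1})+o(1)\,\varepsilon^de_Q.$$

Similarly,

$$i\int_{\Sigma_{Q,j}}v\psi\,ds=i\varepsilon^d\zeta(x_Q)\,\mu_jw_jy_{Q,j}+o(1)\,\varepsilon^de_Q.$$

The side walls of the passages contribute $o(1)$ in total, because their area tends to zero and $v$ is bounded in $L^2(\Gamma_\varepsilon)$.

Sum the last two displays over $j$ and $Q$, and use (4.1) with $y_j=y_{Q,j}$. The result is

$$(1-w_N)\sum_Q\varepsilon^d\zeta(x_Q)\,y_{Q,N}+o(1)=(1-w_N)\int_D\hat v\zeta\,dx+o(1).$$

Add (B.2) and use $a(v,\psi)=\int_{\Gamma_\varepsilon}g\psi\,ds$. Replacing $\hat v$ on $D$ by $v$ on $\Omega_\varepsilon$ changes the integrals by $o(1)$. We conclude that

$$\int_{\Omega_\varepsilon}v\,(\zeta-w_N\triangle\zeta)\,dx\longrightarrow\Big(\sum_j\mu_jw_jg^{(j)}\Big)\int_U\zeta\,dx.$$

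**Step 4: conclusion.** Taking imaginary parts gives

$$G_k\int_U\zeta\,dx\le C_k(\Omega_\varepsilon)\|\zeta\|_{0,U}+|w_N|\,\|v\|_{0,\Omega_\varepsilon}\|\triangle\zeta\|_{0,U}+o(1).$$

Since $|g|\le\sqrt2$, Theorem 3.3 gives $\|v\|_{0,\Omega_\varepsilon}^2\le2|D|\Psi(\bar\rho)+o(1)$. This proves (4.3) for the Lipschitz domains $\Omega_\varepsilon$, which depend on neither $k$ nor $\zeta$. Lemma 2.3 and a diagonal choice provide the smooth domains $\Omega_l$. ∎
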